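# Generalized Linear Models with Near-Linear Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a linear functional $\langle a,\theta^*\rangle$ in a $d$-dimensional generalized linear model with bounded responses and an arbitrary fixed design. Existing guarantees at the Fisher information rate need every design point to have leverage $O(1/d)$, which forces $n=\Omega(d^2)$ observations. The maximum likelihood estimator cannot avoid this requirement. We present an estimator, `TT-GLM`, that needs leverage only $e^{-4\sqrt{\log d}}$, up to a logarithmic factor and a bound on the linear predictors. For balanced designs, $n=d^{1+o(1)}$ observations therefore suffice for efficient estimation and valid confidence intervals. We also show that no estimator succeeds on all designs of leverage $C/\log d$. As an application, we reduce the lower-order regret term of finite-armed generalized linear bandits from $\kappa d^2$ to $\kappa d^{1+o(1)}$.

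## 1 Introduction

Generalized linear models (GLMs), and logistic regression in particular, are standard tools for binary and bounded outcomes. Often the target is a single functional $\langle a,\theta^*\rangle$, such as a treatment effect, the score gap between two players, or the value of a bandit arm. The benchmark error is the Cramér–Rao width $\|a\|_{\mathbf H^{-1}}$, where $\mathbf H$ is the Fisher information of the design $x_1,\dots,x_n$. In linear regression, least squares attains this width on every full-rank design.

With a non-linear link, the known guarantees apply only after a *burn-in*. Li, Lu and Zhou [LLZ17] require the smallest eigenvalue of the design matrix to be of order $d^2$. For logistic regression, Jun, Jain, Camilleri and Nassif [JJCN21] weakened this to
$$\xi^2:=\max_i\|x_i\|_{\mathbf H^{-1}}^2\lesssim \frac1{d+\log(n/\delta)}.\tag{1}$$
Since $\xi^2\ge 4d/n$ always holds, (1) still needs $n\gtrsim d^2$. The same quadratic threshold appears in the classical asymptotic theory [Por88, HS00].

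Mason, Jun and Jain [MJJ22] traced the threshold to the bias of the maximum likelihood estimator (MLE). They gave an example where the MLE needs $d^2$ observations, and raised the possibility that a bias-corrected estimator needs close to $d$. For i.i.d. covariates with well-behaved tails, the jackknife reaches $n\gtrsim d^{3/2}$ up to logarithms [LSMDW24]. To our knowledge, it has remained open whether a near-linear burn-in is possible for general designs. We show that it is.

### 1.1 Our Contributions

- We construct `TT-GLM`, which attains the width $\|a\|_{\mathbf H^{-1}}\sqrt{\log(1/\delta)}$ on every fixed design with
$$\xi^2\lesssim \frac{e^{-4\sqrt{\log d}}}{S\log(n/\delta)},$$
where $S$ bounds $|\langle x_i,\theta^*\rangle|$. The estimator does not depend on $a$, and it solves $d^{o(1)}$ convex programs. With additional logarithmic factors in the condition, it is asymptotically normal with the efficient variance (Section 3).
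- We use it to obtain regret $\widetilde O\big(\sqrt{d\dot\mu^*T}+\kappa S d^{1+o(1)}\big)$ for GLM bandits with a finite arm set. Here $\dot\mu^*$ is the reward variance of the best arm and $1/\kappa$ is a lower bound on all reward variances (Section 4).
- We prove that no estimator attains the benchmark on all designs with $\xi^2\le C/\log d$ (Section 5). Thus the burn-in exponent is exactly one, and some super-linear factor is unavoidable.

### 1.2 Important Remarks on Contributions and Comparison with Prior Work

**Remark 1.1 (Self-concordance and pilot estimates).** Our starting point is the work of Sawarni, Das, Barman and Sinha [SDBS24] on bandits with limited adaptivity. They prove that every bounded GLM is self-concordant. Consequently, a pilot estimate with $O(1)$ error on each arm yields a scaled design matrix that can replace the Hessian with no loss in $\kappa$. They certify the pilot by Cauchy–Schwarz, which takes order $\kappa d^2$ rounds. We extend their lemma to derivatives of all orders and apply the pilot step recursively. This allows the pilot to be wrong at an unknown set of design points.

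**Remark 1.2 (Bias correction).** Adjusting the score equation goes back to Firth [Fir93]. Estimating Taylor terms by products of independent quantities underlies higher-order influence functions [RLTV08] and the estimators of [KL23]; see also [BJW24]. Near-linear sample sizes are known for smooth functionals in certain i.i.d. models [Kol22, KL23], and for logistic regression with Gaussian covariates [SC19]. An arbitrary design poses a further difficulty. A bias that is small on average can be large at particular design points, where the Taylor expansion is then invalid. Our new ingredient is a localized correction under which such errors contract.

**Remark 1.3 (Scope).** Unlike [JJCN21], we need a known bound $S$. It enters only the burn-in, and only linearly. For the logistic link, $S$ is of order $\log\kappa$. We determine the burn-in up to a factor $d^{o(1)}$, and we have not optimized constants.

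## 2 Notations and Preliminaries

**Notations:** We write $\|x\|_{\mathbf M}=\sqrt{x^\top\mathbf Mx}$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a real random variable $Z$. The letter $C$ denotes an absolute constant that may change from line to line. Subscripted constants are fixed.

**Definition 2.1 (Bounded GLM).** Let $\nu$ be a known probability measure on $[0,1]$ that is not a point mass. A response with natural parameter $z\in\mathbb R$ has density proportional to $e^{zy}$ with respect to $\nu$. Its mean is denoted $\mu(z)$, and its variance is $\dot\mu(z)\in(0,1/4]$.

Logistic regression is the case where $\nu$ is uniform on $\{0,1\}$. Responses in $[0,R]$ are covered by rescaling. Define
$$q_j(z)=\frac{\mu^{(j)}(z)}{j!},\qquad Q(z,t)=\mu(z+t)-\mu(z)-\dot\mu(z)t.$$
Part (a) of the next lemma is from [SDBS24]. Both parts are proved in Appendix D.

**Lemma 2.2 (Self-Concordance of All Orders).** For all real $z,z'$:

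(a) $\dot\mu(z')\le e^{|z-z'|}\dot\mu(z)$.

(b) $|q_j(z)|\le2\dot\mu(z)$ for every $j\ge2$, and $Q(z,t)=\sum_{j\ge2}q_j(z)t^j$ for $|t|<1$.

**Problem:** We are given fixed vectors $x_1,\dots,x_n$ spanning $\mathbb R^d$, and independent responses $y_i$ with natural parameters $u_i=\langle x_i,\theta^*\rangle$. We seek one estimator $\widehat\theta$ such that $\langle a,\widehat\theta-\theta^*\rangle$ is of order $\|a\|_{\mathbf H^{-1}}$ for each fixed $a$.

### 2.1 Instance Dependent Parameters

Set
$$w_i=\dot\mu(u_i),\qquad \eta_i=y_i-\mu(u_i),\qquad \mathbf H=\sum_{i=1}^n w_ix_ix_i^\top,\qquad \xi=\max_i\|x_i\|_{\mathbf H^{-1}}.$$
We call $\xi^2$ the leverage of the design. The estimator does not need to know it. Taking a trace gives
$$d=\sum_iw_i\|x_i\|^2_{\mathbf H^{-1}}\le n\xi^2/4.\tag{2}$$

**Assumption 2.3.** A number $S\ge1$ with $\max_i|u_i|\le S$ is known.

### 2.2 Concentration Inequalities

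**Lemma 2.4 (Bernstein, moment form; see [BLM13]).** Let $Z_i$ be independent and centered, with $|Z_i|\le M$ and $\sum_i\mathbb EZ_i^2\le V$. Then $\|\sum_iZ_i\|_p\le C(\sqrt{pV}+pM)$ for all $p\ge2$.

**Lemma 2.5 (Matrix Chernoff [Tro12]).** Let $\mathbf Z$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $M$, with $\mathbb E\mathbf Z=m\mathbf I$. Then $\frac m2\mathbf I\preceq\mathbf Z\preceq2m\mathbf I$ with probability at least $1-2de^{-m/(8M)}$.

## 3 `TT-GLM`

The estimator takes an integer order $r\ge2$ and a tolerance $\tau\in(0,1/2]$. For a small absolute constant $c_0$, it sets
$$\rho=\tau^25^{-r},\qquad \varepsilon=c_0\,\tau^2\,5^{-r/2}\,d^{-1/(2r)}\,S^{-1/2}.\tag{3}$$

**Corrected Link:** Let $[t]$ denote $t$ clipped to $[-\varepsilon,\varepsilon]$, and let $\chi(s)=\min\{1,(2-|s|)_+\}$. Given a pilot value $z_0$ and further estimates $z_1,\dots,z_k$ of the same natural parameter, define
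$$\Gamma_k(z;z_0,\dots,z_k)=\chi\Big(\frac{z-z_0}{\varepsilon}\Big)\Big(\sum_{j=2}^kq_j(z_0)\prod_{b=1}^j[z_b-z_0]-Q(z_0,z-z_0)\Big).\tag{4}$$

Within distance $\varepsilon$ of the pilot, $\mu+\Gamma_k$ is the tangent of $\mu$ at $z_0$, shifted by an estimate of the Taylor remainder. Fitting it there amounts to least squares with a scaled design matrix. Beyond distance $2\varepsilon$, it is the true link. A badly wrong pilot value therefore leaves the link unchanged near the truth.

> **Algorithm 1** `TT-GLM`: Tangent-Tree Estimator
>
> 1. Build a tree whose root has level $r$. Nodes of level $1$ are leaves. A node $v$ of level $k\ge2$ has children $v_0,\dots,v_k$, where $v_b$ has level $k_b=k-\max\{1,b-1\}$.
> 2. Assign each $i\in\{1,\dots,n\}$ independently to one node: to each non-root node with probability $\rho$, and otherwise to the root. Let $I_v$ be the set assigned to $v$.
> 3. Let $\Theta=\{\theta:\max_{i\le n}|\langle x_i,\theta\rangle|\le S+1\}$.
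> 4. **For** each node $v$, from the leaves upward:
>    - If $v$ is a leaf, set $\Psi_i=\mu$ for $i\in I_v$.
>    - If $v$ has level $k\ge2$, set $\Psi_i(z)=\mu(z)+\Gamma_k\big(z;\langle x_i,\widehat\theta_{v_0}\rangle,\dots,\langle x_i,\widehat\theta_{v_k}\rangle\big)$ for $i\in I_v$.
>    - Compute $\widehat\theta_v\in\arg\min_{\theta\in\Theta}\sum_{i\in I_v}\int_0^{\langle x_i,\theta\rangle}(\Psi_i(z)-y_i)\,dz$.
> 5. Return the root's estimate $\widehat\theta$ and $\widehat{\mathbf H}=\sum_{i\le n}\dot\mu(\langle x_i,\widehat\theta\rangle)x_ix_i^\top$.

The size $N_k$ of a subtree of level $k$ satisfies $N_1=1$ and $N_k=1+2N_{k-1}+\sum_{j<k}N_j$. By induction, $N_k\le5^{k-1}$. Each program is convex by Lemma A.3.

The following results are proved in Appendix A.

**Theorem 3.1.** There is an absolute constant $c_1>0$ with the following property. Let $\delta\in(0,e^{-2}]$ and suppose that
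$$\xi^2\le\frac{c_1\tau^6}{25^r\,d^{1/r}\,S\log(n/\delta)}.\tag{5}$$
Then for every fixed $a\in\mathbb R^d$, with probability at least $1-\delta$,
$$\Big|\langle a,\widehat\theta-\theta^*\rangle-\sum_{i=1}^n\langle a,\mathbf H^{-1}x_i\rangle\eta_i\Big|\le C\tau\|a\|_{\mathbf H^{-1}}\sqrt{\log(1/\delta)}.$$
On the same event, $\max_i|\langle x_i,\widehat\theta-\theta^*\rangle|\le\tau$ and $e^{-\tau}\mathbf H\preceq\widehat{\mathbf H}\preceq e^\tau\mathbf H$.

In the two corollaries we take $r=2+\lfloor\frac12\sqrt{\log d}\rfloor$.

**Corollary 3.2.** Let $\tau=1/2$ and $\delta\in(0,e^{-2}]$. Suppose that $\xi^2\le c_2e^{-4\sqrt{\log d}}/(S\log(n/\delta))$, for a small absolute constant $c_2>0$. Then for every fixed $a$, with probability at least $1-2\delta$,
$$|\langle a,\widehat\theta-\theta^*\rangle|\le C\|a\|_{\mathbf H^{-1}}\sqrt{\log(1/\delta)}\qquad\text{and}\qquad\tfrac12\mathbf H\preceq\widehat{\mathbf H}\preceq2\mathbf H.$$

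**Corollary 3.3.** Let $\tau=1/\log n$. Consider any sequence of instances and vectors $a\neq0$ with $n\to\infty$ and $\xi^2Se^{4\sqrt{\log d}}\log^7n\to0$. Then
$$\frac{\langle a,\widehat\theta-\theta^*\rangle}{\|a\|_{\widehat{\mathbf H}^{-1}}}\ \Longrightarrow\ \mathcal N(0,1).$$
The conclusion also holds for i.i.d. covariates under the following conditions, where $\boldsymbol\Sigma=\mathbb E[\dot\mu(\langle x,\theta^*\rangle)xx^\top]$:

- $\|x\|^2_{\boldsymbol\Sigma^{-1}}\le Bd$ and $|\langle x,\theta^*\rangle|\le S$ almost surely, with $B,S\le n^{o(1)}$;
- $d\le n^{1-\alpha}$ for some fixed $\alpha>0$.

**Remark 3.4.** When $\xi^2=O(d/n)$ and $S,\tau,r$ are constants, condition (5) reads $n\gtrsim d^{1+1/r}\log(n/\delta)$. Thus $r=2$ already gives the exponent $3/2$ without any distributional assumption on the design.

**Remark 3.5.** In the Bradley–Terry model with one score pinned, $\mathbf H$ is a grounded weighted Laplacian of the comparison graph. Then $\xi^2$ is the largest effective resistance between two compared items, and $S$ needs to bound only the gaps between compared items. Under the condition of Corollary 3.2, each score difference is estimated to within the order of the square root of its effective resistance, on any connected graph.

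## 4 `PE-GLM`

We now turn to the bandit problem that motivated [MJJ22]. The arm set $\mathcal X$ has $K\ge2$ elements and spans $\mathbb R^d$. Pulling $x$ gives a response with natural parameter $\langle x,\theta^*\rangle\in[-S,S]$. The learner knows $S$, the horizon $T\ge2$, and a bound $\kappa\ge\max_x1/\dot\mu(\langle x,\theta^*\rangle)$.

Let $x^*$ be a best arm and $\dot\mu^*=\dot\mu(\langle x^*,\theta^*\rangle)$. The regret is $\mathrm R_T=\mathbb E\sum_{t\le T}\big(\mu(\langle x^*,\theta^*\rangle)-\mu(\langle x_t,\theta^*\rangle)\big)$.

An *$m$-design* on a set of arms is a multiset of $m$ of them that maximizes $\det\sum xx^\top$ on the span of the set. Put $L=\log(KT)$ and $n_0=\lceil C_2\kappa Sde^{4\sqrt{\log d}}L\rceil$, where $C_2$ and $C_3$ (used below) are large absolute constants. The algorithm is standard phased elimination [LS20, MJJ22], with the MLE replaced by `TT-GLM`.

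> **Algorithm 2** `PE-GLM`: Phased Elimination
>
> Set $\mathcal X_0=\mathcal X$. **For** phases $j=0,1,\dots$, until $T$ pulls are made:
>
> 1. Pull an $n_0$-design on $\mathcal X$. If $j\ge1$, also pull a $2^jn_0$-design on $\mathcal X_j$.
> 2. Run `TT-GLM` on this phase's data, tuned as in Corollary 3.2. Set $\omega(x)=C_3\|x\|_{\widehat{\mathbf H}^{-1}}\sqrt L$.
> 3. Let $\mathcal X_{j+1}$ consist of the $x\in\mathcal X_j$ with $\langle x,\widehat\theta\rangle+\omega(x)\ge\max_{x'\in\mathcal X_j}\big(\langle x',\widehat\theta\rangle-\omega(x')\big)$.

**Theorem 4.1.** `PE-GLM` satisfies
$$\mathrm R_T=O\Big(\sqrt{d\dot\mu^*T\log(KT)}+\kappa Sd\,e^{4\sqrt{\log d}}\log(KT)\log T\Big).$$

The proof is in Appendix B.

## 5 Lower Bound

Some dependence on $d$ in the leverage condition is necessary. The proof is in Appendix C.

**Theorem 5.1.** For the logistic link and all large $d$, there are a design and a vector $a$ such that:

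1. Every $\theta^*\in[-\log3,\log3]^d$ satisfies $\max_i|u_i|\le\log3$ and $\xi^2\le C/\log d$.
2. Every estimator of $\langle a,\theta^*\rangle$ has, for some such $\theta^*$, error at least $\frac14d^{1/4}\|a\|_{\mathbf H^{-1}}$ with probability at least $1/3$.

## 6 Conclusion and Future Work

The quadratic burn-in of bounded GLMs can be avoided by changing the estimator. When $S$ and $\log n$ are $d^{o(1)}$, leverage $d^{-o(1)}$ suffices for efficient inference on every fixed design. A gap remains between the necessary factor $\log d$ and our factor $e^{4\sqrt{\log d}}$, which arises because the nodes of the tree use disjoint data. Closing this gap and removing the need for $S$ are natural next questions.

## A Error Analysis of `TT-GLM`

We attach to each node an *ideal error* $g_v$, defined using $\theta^*$, and show that it is small in every fixed direction. We then show that the distance between $\widehat\theta_v$ and $\theta^*+g_v$ shrinks geometrically with the level.

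### A.1 Additional Notation

Let $\bar p=4\log(n/\delta)$ and $\sigma_p=C_1\sqrt{p/\rho}$. We first choose $C_1\ge1$ large, then $c_0$ small, and then $c_1$ small. By (3), condition (5) says that $\xi^2\log(n/\delta)\le(c_1/c_0^2)\rho\varepsilon^2$. Hence
$$e\,\sigma_{\bar p}\,\xi\le\varepsilon/2.\tag{6}$$
Also, (2) and (5) imply $5^r\le n$ and $d\le n$.

Write $\mathbf H_v=\sum_{i\in I_v}w_ix_ix_i^\top$. Set $\rho_v=1$ for the root and $\rho_v=\rho$ for other nodes. Let $\mathcal E_0$ be the event that
$$\tfrac12\rho_v\mathbf H\preceq\mathbf H_v\preceq2\rho_v\mathbf H\ \text{ for all }v,\qquad \mathbf H_{\rm root}\succeq(1-\tau^2)\mathbf H.\tag{7}$$

**Lemma A.1.** $\mathbb P(\mathcal E_0)\ge1-2\delta^4$.

*Proof.* The matrices $w_i\mathbf H^{-1/2}x_ix_i^\top\mathbf H^{-1/2}$ have norm at most $\xi^2/4$. By Lemma 2.5 and (6), a given non-root node violates (7) with probability at most $2de^{-\rho/(2\xi^2)}\le2de^{-\bar p}$. There are at most $n$ such nodes. If none violates (7), then $0\preceq\mathbf H-\mathbf H_{\rm root}\preceq2\rho5^{r-1}\mathbf H\preceq\tau^2\mathbf H$, which gives the claims for the root. ∎

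For the rest of the proof of Theorem 3.1, we condition on a partition in $\mathcal E_0$.

We define $g_v$ from the leaves upward. For a node of level $k\ge2$ and $i\in I_v$, put
$$t_i=[-\langle x_i,g_{v_0}\rangle],\qquad \tilde u_i=u_i-t_i,\qquad D_i=\sum_{j=2}^kq_j(\tilde u_i)\Big(\prod_{b=1}^j\big(t_i+\langle x_i,g_{v_b}\rangle\big)-t_i^j\Big).$$
For a leaf, put $t_i=0$, $\tilde u_i=u_i$ and $D_i=0$. In both cases let
$$\mathbf A_v=\sum_{i\in I_v}\dot\mu(\tilde u_i)x_ix_i^\top,\qquad g_v=\mathbf A_v^{-1}\sum_{i\in I_v}(\eta_i-D_i)x_i.\tag{8}$$
Since $|t_i|\le\varepsilon$, Lemma 2.2(a) gives
$$e^{-\varepsilon}\mathbf H_v\preceq\mathbf A_v\preceq e^\varepsilon\mathbf H_v.\tag{9}$$

The vector $g_v$ depends only on responses assigned to the subtree of $v$. Therefore $g_{v_0},\dots,g_{v_k}$ and $(\eta_i)_{i\in I_v}$ are mutually independent.

### A.2 Concentration of the Ideal Errors

**Lemma A.2.** For every node $v$, every $a\in\mathbb R^d$ and every $p\in[2,\bar p]$,
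$$\|\langle a,g_v\rangle\|_p\le\sigma_p\|a\|_{\mathbf H^{-1}},\qquad \Big\|\sum_{i\in I_v}\langle a,\mathbf A_v^{-1}x_i\rangle D_i\Big\|_p\le C\varepsilon\sigma_p\|a\|_{\mathbf H^{-1}}.$$

*Proof.* We use induction on the level and assume $\|a\|_{\mathbf H^{-1}}=1$. If $v$ is not a leaf, condition on $g_{v_0}$. This fixes $t_i$, $\tilde u_i$ and $\alpha_i:=\langle a,\mathbf A_v^{-1}x_i\rangle$, and it leaves the laws of the other children unchanged. By (7) and (9),
$$|\alpha_i|\le4\xi/\rho_v,\qquad \sum_{i\in I_v}w_i\alpha_i^2\le2\|a\|^2_{\mathbf A_v^{-1}}\le8/\rho_v.$$
By (6), $\xi\sqrt{p/\rho}\le1$. Lemma 2.4 therefore gives
$$\Big\|\sum_{i\in I_v}\alpha_i\eta_i\Big\|_p\le C\sqrt{p/\rho}\le\sigma_p/2,\tag{10}$$
provided $C_1$ is large. This proves the lemma for leaves.

For other nodes, telescoping the product in $D_i$ yields
$$\sum_{i\in I_v}\alpha_iD_i=\sum_{j=2}^k\sum_{b=1}^j\langle h_{jb},g_{v_b}\rangle,\qquad h_{jb}=\sum_{i\in I_v}w_i\alpha_i\beta_{ijb}\,x_i,$$
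where
$$\beta_{ijb}=\frac{q_j(\tilde u_i)}{w_i}\,t_i^{\,j-b}\prod_{l=1}^{b-1}\big(t_i+\langle x_i,g_{v_l}\rangle\big).$$
Lemma 2.2 gives $|q_j(\tilde u_i)|\le4w_i$. The factors in the last product are independent. By induction and (6), each has $L_p$ norm at most $\varepsilon+\sigma_p\xi\le2\varepsilon$. Thus $\|\beta_{ijb}\|_p\le4(2\varepsilon)^{j-1}$.

For any numbers $f_i$, we have $\|\sum_{i\in I_v}w_if_ix_i\|^2_{\mathbf H_v^{-1}}\le\sum_{i\in I_v}w_if_i^2$, because orthogonal projections do not increase norms. Also $\mathbf H^{-1}\preceq2\rho_v\mathbf H_v^{-1}$. The triangle inequality in $L_{p/2}$ now gives
$$\Big\|\,\|h_{jb}\|_{\mathbf H^{-1}}\Big\|_p^2\le2\rho_v\sum_{i\in I_v}w_i\alpha_i^2\|\beta_{ijb}\|_p^2\le\big(16(2\varepsilon)^{j-1}\big)^2.$$

The vector $h_{jb}$ is independent of $g_{v_b}$. Applying the induction hypothesis conditionally on $h_{jb}$ gives $\|\langle h_{jb},g_{v_b}\rangle\|_p\le16\sigma_p(2\varepsilon)^{j-1}$. Summing over $j$ and $b$,
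$$\Big\|\sum_{i\in I_v}\alpha_iD_i\Big\|_p\le16\sigma_p\sum_{j\ge2}j(2\varepsilon)^{j-1}\le C\varepsilon\sigma_p\le\sigma_p/2.$$
Together with (10), this proves both bounds for each value of $g_{v_0}$, and hence unconditionally. ∎

Now fix $p=2\log(1/\delta)\in[4,\bar p]$ and $G=e\,5^{r/2}\sigma_p\sqrt d$. Let $\mathcal E_1$ be the event that, for all nodes $v$,
$$\max_{i\le n}|\langle x_i,g_v\rangle|\le\varepsilon/2\qquad\text{and}\qquad\|g_v\|_{\mathbf H}\le G.$$

By (6) and Markov's inequality with exponent $\bar p$, the first condition fails at some node with probability at most $n5^re^{-\bar p}\le\delta^4$. Expanding in an $\mathbf H$-orthonormal basis shows that $\|g_v\|_{\mathbf H}$ has $L_p$ norm at most $\sigma_p\sqrt d$. So the second condition fails at some node with probability at most $5^r(e5^{r/2})^{-p}\le\delta^2$. Hence
$$\mathbb P(\mathcal E_1)\ge1-\delta^2-\delta^4.\tag{11}$$

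### A.3 Preliminary Lemmas

**Lemma A.3.** For all real arguments, $|\Gamma_k|\le C\varepsilon^2\dot\mu(z)$ and
$$|\Gamma_k(z;z_0,\dots,z_k)-\Gamma_k(z;z_0',\dots,z_k')|\le C\dot\mu(z)\sum_{b=0}^k\varepsilon^{k-k_b}|z_b-z_b'|.$$
Moreover, $z\mapsto\mu(z)+\Gamma_k(z;z_0,\dots,z_k)$ is locally Lipschitz, with derivative at least $\dot\mu(z)/2$ almost everywhere.

*Proof.* The function $\Gamma_k$ is locally Lipschitz and vanishes when $|z-z_0|\ge2\varepsilon$. When $|z-z_0|\le2\varepsilon$, Lemma 2.2 gives
$$|q_j(z_0)|\le4\dot\mu(z),\qquad |q_j'(z_0)|=(j+1)|q_{j+1}(z_0)|\le4(j+1)\dot\mu(z).$$

Let $U$ be the second factor in (4), and expand $Q$ in its power series. For each $j\ge2$, $U$ has at most two terms of degree $j$. Each is $\pm q_j(z_0)$ times $j$ factors, which have modulus at most $2\varepsilon$ and are $1$-Lipschitz in each variable. Hence $|U|\le C\varepsilon^2\dot\mu(z)$, and the derivatives of $U$ in $z$ and $z_0$ are at most $C\varepsilon\dot\mu(z)$ in modulus. Differentiating the cutoff adds at most $|U|/\varepsilon$, so the same bounds hold for $\Gamma_k$.

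For $b\ge1$, the variable $z_b$ occurs only in the products with $j\ge\max\{2,b\}$. The derivative in $z_b$ is therefore at most
$$4\dot\mu(z)\sum_{j\ge\max\{2,b\}}\varepsilon^{j-1}\le8\dot\mu(z)\varepsilon^{k-k_b}$$
in modulus. Changing $z_0,\dots,z_k$ one at a time proves the displayed bound. The last claim follows from $|\partial_z\Gamma_k|\le C\varepsilon\dot\mu(z)$ when $c_0$ is small. ∎

Write $\Delta_v=\widehat\theta_v-\theta^*-g_v$. For $i\in I_v$, write $z_i^\circ=u_i+\langle x_i,g_v\rangle$.

**Lemma A.4.** Suppose that $\mathcal E_1$ holds and that numbers $|s_i|\le1/16$ satisfy
$$\sum_{i\in I_v}\big(y_i-\Psi_i(z_i^\circ)\big)x_i=\sum_{i\in I_v}w_is_ix_i.$$
Then $\|\Delta_v\|_{\mathbf H_v}^2\le160\,S\sum_{i\in I_v}w_is_i^2$.

*Proof.* Put $f_i=\langle x_i,\Delta_v\rangle$ and $\phi(f)=f^2/(1+|f|)$. On $\mathcal E_1$ we have $\theta^*+g_v\in\Theta$. First-order optimality of $\widehat\theta_v$ gives $\sum_i(\Psi_i(z_i^\circ+f_i)-y_i)f_i\le0$. Therefore
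$$\sum_{i\in I_v}\big(\Psi_i(z_i^\circ+f_i)-\Psi_i(z_i^\circ)\big)f_i\le\sum_{i\in I_v}w_is_if_i.$$

By Lemmas A.3 and 2.2(a), $\Psi_i'(z)\ge\frac14w_ie^{-|z-z_i^\circ|}$ almost everywhere. So the $i$-th term on the left is at least $\frac14w_i|f_i|(1-e^{-|f_i|})\ge\frac14w_i\phi(f_i)$.

On the right, $|s_if_i|\le\frac18\phi(f_i)+4s_i^2$. This follows from the AM–GM inequality if $|f_i|\le1$, and from $|s_i|\le1/16$ otherwise.

Thus $\sum_iw_i\phi(f_i)\le32\sum_iw_is_i^2$. Both parameter vectors lie in $\Theta$, so $1+|f_i|\le2S+3\le5S$, and the claim follows. ∎

**Lemma A.5.** There is an absolute constant $C_4\ge1$ such that the following holds with $\Lambda=5C_4\sqrt S$. On $\mathcal E_1$, every node of level $k$ satisfies $\|\Delta_v\|_{\mathbf H}\le(\Lambda\varepsilon)^kG$.

*Proof.* Let $m_i=\mu(u_i)+\dot\mu(\tilde u_i)\langle x_i,g_v\rangle+D_i$. By (8), $\sum_{i\in I_v}(y_i-m_i)x_i=0$. The identity required in Lemma A.4 therefore holds with
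$$s_i=\big(m_i-\Psi_i(z_i^\circ)\big)/w_i.$$

For a leaf, $w_is_i=-Q(u_i,\langle x_i,g_v\rangle)$. Hence $|s_i|\le4\langle x_i,g_v\rangle^2\le2\varepsilon|\langle x_i,g_v\rangle|\le\varepsilon^2$. Lemma A.4 and (7) give $\|\Delta_v\|_{\mathbf H}\le C_4\sqrt S\,\varepsilon G$.

Now let $k\ge2$. Let $\Psi_i^\circ$ be the link obtained by using $\theta^*+g_{v_b}$ in place of $\widehat\theta_{v_b}$ for every $b$. On $\mathcal E_1$, its pilot value is $\tilde u_i$, no clipping occurs, and the cutoff equals one at $z_i^\circ$. Consequently,
$$\Psi_i^\circ(z_i^\circ)=\mu(\tilde u_i)+\dot\mu(\tilde u_i)\big(t_i+\langle x_i,g_v\rangle\big)+\sum_{j=2}^kq_j(\tilde u_i)\prod_{b=1}^j\big(t_i+\langle x_i,g_{v_b}\rangle\big).$$
Expanding $\mu(u_i)=\mu(\tilde u_i+t_i)$ in the definition of $m_i$ shows that
$$m_i-\Psi_i^\circ(z_i^\circ)=\sum_{j>k}q_j(\tilde u_i)t_i^j.$$
This has modulus at most $8w_i\varepsilon^k|t_i|$.

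Since $\dot\mu(z_i^\circ)\le2w_i$, Lemma A.3 controls the remaining difference $\Psi_i^\circ(z_i^\circ)-\Psi_i(z_i^\circ)$. Its first bound gives $|s_i|\le C\varepsilon^2\le1/16$. Its second bound gives
$$|s_i|\le C\Big(\varepsilon^k|\langle x_i,g_{v_0}\rangle|+\sum_{b=0}^k\varepsilon^{k-k_b}|\langle x_i,\Delta_{v_b}\rangle|\Big).$$

Apply Lemma A.4, and use (7) on both sides to pass from $\mathbf H_v$ to $\mathbf H$. This yields
$$\|\Delta_v\|_{\mathbf H}\le C_4\sqrt S\Big(\varepsilon^kG+\sum_{b=0}^k\varepsilon^{k-k_b}\|\Delta_{v_b}\|_{\mathbf H}\Big).$$
By induction, the right side is at most
$$C_4\sqrt S\,\varepsilon^kG\Big(1+2\Lambda^{k-1}+\sum_{j=1}^{k-1}\Lambda^j\Big)\le5C_4\sqrt S\,\Lambda^{k-1}\varepsilon^kG=(\Lambda\varepsilon)^kG.\qquad∎$$

### A.4 Proof of Theorem 3.1

Let $v$ be the root and assume $\|a\|_{\mathbf H^{-1}}=1$. On $\mathcal E_1$, Lemma A.5 and (3) give
$$\|\Delta_v\|_{\mathbf H}\le(5C_4c_0)^r\tau^{2r}5^{-r^2/2}d^{-1/2}\cdot eC_15^r\tau^{-1}\sqrt{pd}\le\tau\sqrt p.\tag{12}$$
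The last step uses $r\ge2$ and the smallness of $c_0$.

Next set $\alpha_i=\langle a,\mathbf A_v^{-1}x_i\rangle$ and $\alpha_i^*=\langle a,\mathbf H^{-1}x_i\rangle$. Then
$$\langle a,g_v\rangle-\sum_{i=1}^n\alpha_i^*\eta_i=\sum_{i\in I_v}(\alpha_i-\alpha_i^*)\eta_i-\sum_{i\notin I_v}\alpha_i^*\eta_i-\sum_{i\in I_v}\alpha_iD_i.\tag{13}$$
Each sum on the right has $L_p$ norm at most $C\tau\sqrt p$:

1. Condition on $g_{v_0}$. Then $\alpha_i-\alpha_i^*=\langle a',\mathbf H^{-1}x_i\rangle$, where $a'=\mathbf H\mathbf A_v^{-1}a-a$ is fixed. By (7) and (9), $\|a'\|_{\mathbf H^{-1}}\le C\tau$. Apply Lemma 2.4 with $\xi\sqrt p\le1$.
2. By (7), the second sum has variance at most $\tau^2$. Its terms are bounded by $\xi$, and $\xi\sqrt p\le\sqrt\rho\le\tau$. Apply Lemma 2.4.
3. Lemma A.2 bounds the third sum by $C\varepsilon\sigma_p$, and $\varepsilon\le\tau\sqrt\rho$ by (3).

By Markov's inequality, (13) has modulus at most $C\tau\sqrt p$ outside an event of probability $e^{-p}=\delta^2$. Together with (12), this proves the first claim.

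On $\mathcal E_1$, (6) and (12) also give
$$|\langle x_i,\widehat\theta-\theta^*\rangle|\le\varepsilon/2+\xi\tau\sqrt p\le\varepsilon\le\tau\qquad\text{for every }i.$$
The comparison of $\widehat{\mathbf H}$ with $\mathbf H$ follows from Lemma 2.2(a). By Lemma A.1 and (11), the total failure probability is at most $2\delta^2+3\delta^4\le\delta$. ∎

### A.5 Proofs of the Corollaries

The chosen $r$ satisfies $25^r\le625\cdot5^{\sqrt{\log d}}$ and $d^{1/r}\le e^{2\sqrt{\log d}}$. Hence $25^rd^{1/r}\le625e^{4\sqrt{\log d}}$.

The sum $Z=\sum_i\langle a,\mathbf H^{-1}x_i\rangle\eta_i/\|a\|_{\mathbf H^{-1}}$ has variance one. Its terms are independent, centered, and bounded by $\xi$.

For Corollary 3.2, condition (5) holds when $c_2$ is small. Apply Lemma 2.4 with $p=\log(1/\delta)$, followed by Markov's inequality. This gives $|Z|\le C\sqrt{\log(1/\delta)}$ with probability at least $1-\delta$. Combine this with Theorem 3.1.

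For Corollary 3.3, take $\delta=1/n$. Condition (5) eventually holds. With probability at least $1-1/n$, the normalized remainder is at most $C/\sqrt{\log n}$ and $\|a\|_{\widehat{\mathbf H}^{-1}}/\|a\|_{\mathbf H^{-1}}\in[e^{-\tau},e^\tau]$. By the Berry–Esseen theorem, $Z$ is within Kolmogorov distance $C\xi$ of $\mathcal N(0,1)$. The convergence follows, at a rate depending only on $n$ and $\xi$.

In the i.i.d. case, Lemma 2.5 gives $\mathbf H\succeq n\boldsymbol\Sigma/2$ with probability tending to one. On that event $\xi^2\le2Bd/n\le n^{-\alpha+o(1)}$, and the fixed-design result applies conditionally on the covariates. ∎

## B Regret Analysis of `PE-GLM`

We first record a classical exchange argument.

**Lemma B.1.** Let $m\ge2d$, and let $\mathbf V=\sum xx^\top$ be the matrix of an $m$-design on a set of arms. Then $\|x\|^2_{\mathbf V^{-1}}\le2d/m$ for every arm $x$ in the set, with the inverse taken on the span.

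*Proof.* Adding $x$ multiplies the determinant by $1+\|x\|_{\mathbf V^{-1}}^2$. The ordinary leverage scores of the resulting $m+1$ points sum to at most $d$. Removing the point with the smallest score multiplies the determinant by at least $1-d/(m+1)$. By optimality, the product of these two factors is at most one. Thus $\|x\|^2_{\mathbf V^{-1}}\le d/(m+1-d)\le2d/m$. ∎

**Proof of Theorem 4.1.** Given the earlier phases, the design of a phase is fixed. It contains an $n_0$-design on $\mathcal X$, so every arm satisfies $\|x\|^2_{\mathbf H^{-1}}\le2\kappa d/n_0$.

Take $\delta=1/(KT^2)$. A completed phase has $n\le T$ pulls, so $\log(n/\delta)\le3L$. For $C_2$ large, Corollary 3.2 therefore applies to it. By a union bound, its conclusion holds for all arms and all completed phases with probability at least $1-2/T$. The complementary event contributes at most $2$ to the regret.

Choose $C_3$ so that $|\langle x,\widehat\theta-\theta^*\rangle|\le\omega(x)$ on the good event. Then $x^*$ is never eliminated. Every arm $x$ that survives a phase satisfies $\langle x^*-x,\theta^*\rangle\le2\omega(x)+2\omega(x^*)$.

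For $C_2$ large, all widths in phase $0$ are at most $1/4$. All later active arms thus have natural parameter within $1$ of the best. On that interval, $\dot\mu$ is within a factor $e$ of $\dot\mu^*$.

Write $m_j=2^jn_0$. Lemma B.1 shows that, in phase $j\ge1$, the widths on $\mathcal X_j$ are at most $C\sqrt{dL/(\dot\mu^*m_j)}$. The regret of phase $j\ge2$ is therefore at most
$$n_0+Cm_j\dot\mu^*\sqrt{\frac{dL}{\dot\mu^*m_{j-1}}}\le n_0+C\sqrt{d\dot\mu^*m_jL}.$$
Phases $0$ and $1$ cost at most $4n_0$ in total. Every later phase that starts has $m_j\le2T$. Summing gives $O\big(n_0\log T+\sqrt{d\dot\mu^*TL}\big)$. ∎

## C Proof of Theorem 5.1

We use the standard method of priors with matching moments; see [CL11].

Let $k$ be the largest odd integer not exceeding $(\log d)/12$. The design repeats each standard basis vector $k-1$ times, and $a=(1,\dots,1)$. On the stated cube, $w_i\ge3/16$. Hence $\xi^2\le16/(3(k-1))\le C/\log d$, and $\|a\|_{\mathbf H^{-1}}\le\sqrt d$ for large $d$.

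Let $s_l=\frac14+\frac l{2k}$ for $0\le l\le k$. Define two priors by placing mass $2^{1-k}\binom kl$ on $s_l$, one over even $l$ and the other over odd $l$. By the mean value theorem for finite differences, the two expectations of a smooth function $f$ differ in absolute value by
$$2^{1-k}(2k)^{-k}|f^{(k)}(\zeta)|\qquad\text{for some }\zeta\in[1/4,3/4].$$
In particular, the priors agree on polynomials of degree at most $k-1$.

Draw the $d$ success probabilities independently from one of the two priors. The likelihood of each coordinate's data is a polynomial of degree at most $k-1$ in its success probability. The data therefore have the same law under both priors.

Now take $f(s)=\log\frac s{1-s}$. Since $k$ is odd,
$$f^{(k)}(s)=(k-1)!\big(s^{-k}+(1-s)^{-k}\big)\ge(k-1)!\,2^k.$$
The two prior means of a coordinate of $\theta^*$ therefore differ by at least
$$\frac{2(k-1)!}{(2k)^k}\ge\frac2{k(2e)^k}\ge e^{-3k}\ge d^{-1/4}.$$

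The prior means of $\langle a,\theta^*\rangle$ thus differ by at least $d^{3/4}$, while its variance under each prior is $O(d)$. By Chebyshev's inequality, it lies within $d^{3/4}/4$ of its mean with probability $1-o(1)$.

Suppose an estimator had error below $d^{3/4}/4$ with probability above $2/3$ for every $\theta^*$ in the cube. Choosing the nearer prior mean would then identify each prior with probability at least $2/3-o(1)$. This is impossible, because the two data laws coincide. Since $\|a\|_{\mathbf H^{-1}}\le\sqrt d$, the theorem follows. ∎

## D Useful Properties of GLMs

**Proof of Lemma 2.2.** Let $y$ have natural parameter $z$. Put $Y=y-\mu(z)$ and $V=\mathbb EY^2=\dot\mu(z)\le1/4$. Since $|Y|\le1$, we have $|\ddot\mu(z)|=|\mathbb EY^3|\le V$. Thus $\log\dot\mu$ is $1$-Lipschitz, which is part (a).

For part (b), exponential tilting gives
$$\mu(z+t)-\mu(z)=\frac{\mathbb E[Ye^{tY}]}{\mathbb E[e^{tY}]}.$$
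We have $|e^s-1-s|\le|s|^2$ for complex $|s|\le1$. So for complex $|t|\le1$,
$$\mathbb E[e^{tY}]=1+R_0,\qquad \mathbb E[Ye^{tY}]=tV+R_1,\qquad |R_0|,|R_1|\le V.$$
It follows that $Q(z,\cdot)$ extends holomorphically to a neighborhood of the closed unit disc. On that disc,
$$|Q(z,t)|=\Big|\frac{R_1-tVR_0}{1+R_0}\Big|\le\frac{V+V/4}{3/4}\le2V.$$
Cauchy's estimates give $|q_j(z)|\le2V$ for all $j\ge2$, and the Taylor series converges on the open disc. ∎
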